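# Singular optimal controls with delays in state and control and the arithmetic of the delay ratio

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49K21, 34K35, 11J04.

*Key words and phrases.* Retarded optimal control problems, incommensurate delays, singular arcs, generalized Legendre–Clebsch condition, Diophantine approximation.

**Abstract**

We consider optimal control problems with a state delay $r$, a control delay $s$ and a bounded scalar control that enters linearly. If $r/s$ is rational, the delays can be removed by augmentation, and singular arcs inherit the generalized Legendre–Clebsch conditions. We ask for which ratios these conditions remain necessary in the class of problems with smooth data, piecewise smooth optimal controls and regular terminal constraints. The condition of order one is always necessary. The condition of order two is necessary exactly when $r/s$ is not badly approximable. The conditions of all orders are necessary exactly when $r/s$ is rational or a Liouville number.

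Two autonomous problems with integer polynomial data show that local optimality in the uniform norm can itself depend on the arithmetic of the ratio. For $r=1$ and $0<s<1$, the zero control is locally optimal in the first if and only if $s$ is rational, and in the second if and only if $s$ is badly approximable.

## 1 Introduction

A standard way to treat a retarded control problem is to cut the time interval into pieces and obtain a larger problem without delays. The method goes back to Guinn [9]. Göllmann, Kern and Maurer [7] use it to prove a minimum principle for problems with a state delay $r$, a control delay $s$ and mixed constraints. They require $r/s$ to be rational, and regard this as a technical assumption that does not restrict computation. For first order conditions there is good support for that view. Boccia and Vinter [2] obtain maximum principles without commensurability. Bonalli, Hérissé and Trélat [3] give conditions under which extremals depend continuously on the delays.

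The reactor problem in [7] has a singular arc, and its authors ask for a fuller theory of such arcs. Without delays, the basic tests are the generalized Legendre–Clebsch conditions of Kelley, Kopp and Moyer [11], Goh [6] and Krener [12]. Augmentation transfers them to commensurate delays. Singular arcs of retarded systems were studied by Soliman and Ray [15], and a Kelley condition for retarded controls was given by Mardanov and Melikov [13]. The delayed conditions of this type known to us involve finitely many instants. If $r/s$ is irrational, however, repeated forward and backward shifts can couple one instant to a dense set of others.

Our first goal is to find how far the rationality assumption can be relaxed for singular arcs. Let $\|y\|$ be the distance from $y$ to the nearest integer, and put

$$M_k(\alpha)=\liminf_{n\to\infty}n^k\|n\alpha\|,\qquad \alpha=s/r .$$

For the smooth single-input problems of section 2, under Assumption 2.1, we show that the condition of order $q$ is necessary if $M_{2q-3}(\alpha)=0$. For $q\ge2$ the exponent $2q-3$ cannot be lowered. Moreover, whenever $M_{q-1}(\alpha)>0$, the condition is violated by the unique global minimizer of some linear-quadratic problem. For $q=2$ the two exponents agree.

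Our second goal does not depend on any choice of optimality test. We give a fixed polynomial problem whose singular extremal is locally optimal for every rational $\alpha\in(0,1)$ and for no irrational one. We give another whose extremal is locally optimal for almost every $\alpha\in(0,1)$ and for no rational one. Rational approximation of the delays can therefore give the wrong answer in either direction, however accurate it is. To our knowledge, these phenomena have not been observed before.

Related mechanisms are known in other fields. Rational dependence of delays affects the stability of difference equations (Avellar and Hale [1]). Diophantine conditions govern global hypoellipticity (Greenfield and Wallach [8]) and the observability of string networks (Dáger and Zuazua [4]). Our Fourier estimates are of the same kind.

Section 2 states the problem and its second variation. Section 3 formulates the Legendre–Clebsch conditions for arbitrary delays. Section 4 proves their necessity, and section 5 gives the counterexamples. Sections 6 and 7 contain the polynomial problems and do not use sections 3–5.

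## 2 Retarded control problems with a control appearing linearly

Let $r,s>0$ and $\alpha=s/r$. Problem (P), with state $x(t)\in\mathbb R^d$ and scalar control $u(t)$, is

$$\text{Minimize}\quad J(u)=g(x(T))+\int_0^T L(t,x(t),x(t-r),u(t),u(t-s))\,dt$$

subject to

$$\begin{aligned}
&\dot x(t)=f(t,x(t),x(t-r),u(t),u(t-s)),\qquad |u(t)|\le1,\\
&x=\varphi\ \text{ on }[-r,0],\qquad u=\psi\ \text{ on }[-s,0),\qquad w(x(T))=0 .
\end{aligned}$$

The functions $g,w,L,f$ are $C^\infty$. We denote the arguments of $L$ and $f$ by $(t,x,y,u,u_s)$ and assume that both are jointly affine in $(u,u_s)$.

The initial functions are *piecewise smooth*. This means $C^\infty$ except at finitely many breakpoints, where all derivatives have one-sided limits. Such functions are always differentiated between their breakpoints, and identities are understood almost everywhere. As in [7], *locally optimal* refers to a weak minimum, that is, to an $L^\infty$ neighborhood of the control.

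**Assumption 2.1 (Regular singular set.)** The admissible control $\hat u$ is piecewise smooth. There is a finite union $I\subset[0,T]$ of intervals with $\operatorname{ess\,sup}_I|\hat u|<1$. The derivative of $u\mapsto w(x(T))$ at $\hat u$ is surjective on the space $L^\infty(I)$ of variations supported in $I$.

The last requirement is void if the terminal state is free.

Let $\hat u$ be locally optimal and satisfy Assumption 2.1. By the Lagrange multiplier rule there is a unique $\nu$ such that $\ell(u)=J(u)+\nu^*w(x(T))$ is stationary at $\hat u$ on $L^\infty(I)$. With $H=L+\lambda^*f$, define the adjoint and switching functions by

$$\begin{aligned}
\dot\lambda(t)^*&=-H_x(t)-\mathbf 1_{[0,T-r]}(t)H_y(t+r),\qquad \lambda(T)^*=g_x+\nu^*w_x,\\
\sigma(t)&=H_u(t)+\mathbf 1_{[0,T-s]}(t)H_{u_s}(t+s).
\end{aligned}$$

Integration by parts gives $\ell'(u)v=\int_0^T\sigma v\,dt$ for every $u$ near $\hat u$, whatever the delays. In particular, $\sigma=0$ on $I$ along $\hat u$.

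A *shift operator* is a finite sum

$$(\mathcal Mv)(t)=\sum_{(i,l)\in\mathbb Z^2}\mathcal M_{il}(t)\,v(t-ir-ls).$$

Its matrix coefficients are piecewise smooth and vanish unless both $t$ and $t-ir-ls$ lie in $[0,T]$. Products of shift operators are shift operators. We write $\mathcal M'$ for the operator with coefficients $\dot{\mathcal M}_{il}$.

By the method of steps, the reference state and adjoint are piecewise smooth. Their linear responses $Z=(\xi,\eta)$ to a control variation $v$, and the response of $\sigma$, therefore satisfy

$$\dot Z=\mathcal AZ+\mathcal Bv,\qquad \xi(0)=0,\quad\eta(T)=G\xi(T),\qquad \delta\sigma[v]=\mathcal CZ, \tag{1}$$

with shift operators $\mathcal A,\mathcal B,\mathcal C$ and a matrix $G$. The variation $v$ does not appear explicitly in $\delta\sigma$, because $H$ is affine in $(u,u_s)$.

The equation for $\xi$ is retarded and does not contain $\eta$. Once $\xi$ is known, the equation for $\eta$ can be solved backwards. If $\mathcal Bv$ is replaced by any forcing term $F$, two applications of Gronwall's inequality give

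$$\|Z\|_\infty\le C\|F\|_1. \tag{2}$$

The second variation is the symmetric form

$$Q(v_1,v_2)=\ell''(\hat u)(v_1,v_2)=\int_0^Tv_1\,\delta\sigma[v_2]\,dt .$$

By (2), it is bounded on $L^1\times L^1$. The standard second order necessary condition says that $Q(v,v)\ge0$ if $v\in L^\infty(I)$ and $w_x\xi(T)=0$. Any $v\in L^\infty(I)$ can be moved into this kernel by a correction of size at most $C|\xi(T)|$, and $|\xi(T)|\le C\|v\|_1$. Hence

$$Q(v,v)\ge-C\|v\|_1\,|\xi(T)|\qquad\text{for all }v\in L^\infty(I). \tag{3}$$

## 3 The generalized Legendre–Clebsch conditions

A *profile* is a piecewise smooth scalar function $\rho$ that vanishes outside $I$. Define

$$b_1=\mathcal B\rho,\qquad b_{k+1}=\mathcal Ab_k-\dot b_k,\qquad \kappa_k=\mathcal Cb_k. \tag{4}$$

**Definition 3.1 (Condition of order $q$.)** The control $\hat u$ satisfies $(\mathrm{LC}_q)$ if, for every profile $\rho$,

$$\rho\kappa_1=\dots=\rho\kappa_{2q-1}=0\quad\Longrightarrow\quad(-1)^q\int_0^T\rho\,\kappa_{2q}\,dt\ge0. \tag{5}$$

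We call $(\mathrm{LC}_q)$ *necessary for the delays $(r,s)$* if it holds at every locally optimal control satisfying Assumption 2.1, in every problem (P) with these delays.

Let us check that this is the classical condition when $\alpha$ is rational. Let $r$ and $s$ be integer multiples of $h_0$. Guinn's augmented problem has the vector control $(u(t+ih_0))_i$. A scalar variation in the direction $(\rho(t+ih_0))_i$ corresponds to $v=\rho p$, where $p$ has period $h_0$. Multiplication by $p$ commutes with all shift operators.

Put $\mathcal C_0=\mathcal C$ and $\mathcal C_{j+1}=\mathcal C_j'+\mathcal C_j\mathcal A$. Then $\mathcal C_{j+1}b_k=\frac d{dt}(\mathcal C_jb_k)+\mathcal C_jb_{k+1}$. On an interval where $\kappa_1,\dots,\kappa_{k-1}$ vanish, it follows that

$$\frac{d^k}{dt^k}\,\delta\sigma[\rho p]=\mathcal C_kZ+\kappa_k\,p .$$

Thus $\kappa_{2q}$ is the coefficient with which the control first appears when the switching function is differentiated.

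Replacing $\rho$ by $\rho p$, with $p$ smooth and $h_0$-periodic, preserves the premise of (5) and multiplies the integrand by $p^2$. So the conclusion of (5) localizes to

$$(-1)^q\sum_i(\rho\kappa_{2q})(t+ih_0)\ge0 .$$

This is the inequality $(-1)^q\frac{\partial}{\partial p}\frac{d^{2q}}{dt^{2q}}\frac{\partial \mathcal K}{\partial p}\ge0$ of [11] for the Hamiltonian $\mathcal K$ of the augmented problem. The form (5) does not mention $h_0$ and makes sense for all delays.

## 4 Necessary conditions without the rationality assumption

**Theorem 4.1 (Legendre–Clebsch conditions for real delays.)** *Let $\hat u$ be locally optimal for (P) and satisfy Assumption 2.1. Then $(\mathrm{LC}_1)$ holds. If $q\ge2$ and $M_{2q-3}(\alpha)=0$, then $(\mathrm{LC}_q)$ holds.*

The proof uses two lemmas. Fix a profile $\rho$ and define shift operators by

$$\mathcal B_1p=\mathcal B(\rho p),\qquad \mathcal B_{k+1}=\mathcal A\mathcal B_k-\mathcal B_k'.$$

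Let $m^k_{il}$ be the coefficients of $\rho\,\mathcal C\mathcal B_k$. Since $\mathcal B_k1=b_k$, we have

$$\sum_{i,l}m^k_{il}=\rho\kappa_k. \tag{6}$$

The first lemma is the repeated integration by parts of the undelayed theory, arranged so that breakpoints contribute nothing.

**Lemma 4.2 (Expansion of the switching function.)** *For each $K\ge1$ there are a finite set $\Sigma\subset\mathbb R$ and a constant $C$ with the following property. If $P\in C^\infty(\mathbb R)$ vanishes near $\Sigma$ and $v=\rho P^{(K)}$, then*

$$|\xi(T)|+\Big\|\delta\sigma[v]-\sum_{k=1}^K\mathcal C\mathcal B_kP^{(K-k)}\Big\|_\infty\le C\|P\|_{L^1(0,T)} .$$

*Proof.* Let $\Sigma$ consist of all points $t_0-ir-ls$, where $(i,l)$ occurs in one of $\mathcal B_1,\dots,\mathcal B_K$, and $t_0$ is $0$, $T$ or a breakpoint of one of their coefficients. The function $Z_0=\sum_{k=1}^K\mathcal B_kP^{(K-k)}$ vanishes near every such $t_0$. It is therefore smooth and zero at both endpoints. The recursion for $\mathcal B_k$ gives a telescoping sum:

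$$\dot Z_0=\sum_{k=1}^K\big(\mathcal B_k'P^{(K-k)}+\mathcal B_kP^{(K-k+1)}\big)=\mathcal AZ_0+\mathcal Bv-\mathcal B_{K+1}P .$$

Now apply (2) to $Z-Z_0$. □

The second lemma is a delayed form of Goh's condition [6].

**Lemma 4.3 (Goh condition.)** *Let $\hat u$ be as in Theorem 4.1 and let $\alpha$ be irrational. Then $m^1_{il}=0$ for all $(i,l)\ne(0,0)$.*

*Proof.* Take $K=2$. Choose $t_1$ and $t_2=t_1-ir-ls$ outside $\Sigma$ and outside the breakpoints of the coefficients of $\rho\,\mathcal C\mathcal B_1$. This excludes finitely many values of $t_1$. Take $0\ne\Phi_1\in C_c^\infty(\mathbb R)$ and put

$$\Phi_2=\Phi_1',\qquad P_j(t)=\varepsilon^2\Phi_j\big((t-t_j)/\varepsilon\big),\qquad v_j=\rho P_j''.$$

Then $\|v_j\|_1=O(\varepsilon)$ and $\|P_j\|_1=O(\varepsilon^3)$. Lemma 4.2 gives $\delta\sigma[v_j]=\mathcal C\mathcal B_1P_j'+O(\varepsilon^2)$.

Since $\alpha$ is irrational, distinct index pairs give distinct shifts. For small $\varepsilon$, only one shift contributes to each of the following integrals:

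$$\begin{aligned}
Q(v_j,v_j)&=\int m^1_{00}P_j''P_j'\,dt+O(\varepsilon^3)=O(\varepsilon^3),\\
Q(v_1,v_2)&=\varepsilon^2m^1_{il}(t_1)\int(\Phi_1'')^2\,dt+O(\varepsilon^3).
\end{aligned}$$

By (3), $Q(v_1\pm v_2,v_1\pm v_2)\ge-C\varepsilon^4$ for both signs. Hence $m^1_{il}(t_1)=0$. □

*Proof of Theorem 4.1.* Let $\rho$ satisfy the premise of (5). Choose a sequence of integer pairs $(n,m)$ with $n\to\infty$ such that

$$\theta:=n\alpha-m\to0,\qquad n^{2q-3}\theta\to0. \tag{7}$$

For $q=1$ this is possible by Dirichlet's theorem, and for $q\ge2$ by hypothesis. If $\alpha$ is rational, take $\theta=0$.

Put $h=r/n$ and $K=2q+1$, and let $\Sigma$ be the set from Lemma 4.2. After passing to a subsequence, $t/h$ converges modulo $1$ for each $t\in\Sigma$. Choose a nonconstant smooth $1$-periodic function $\Phi$ that vanishes near these finitely many limits. For large $n$, the function

$$P(t)=h^K\Phi(t/h)$$

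vanishes near $\Sigma$. Since $r/h=n$ and $s/h=m+\theta$,

$$P^{(K-k)}(t-ir-ls)=h^k\Phi^{(K-k)}(t/h-l\theta).$$

The variations $v=\rho P^{(K)}$ are uniformly bounded. Lemma 4.2 and (3) yield

$$\sum_{k=1}^{2q}h^kS_k\ge-Ch^{2q+1},\qquad
S_k=\sum_{i,l}\int_0^Tm^k_{il}(t)\,\Phi^{(K)}(t/h)\,\Phi^{(K-k)}(t/h-l\theta)\,dt. \tag{8}$$

First, $S_1=0$. For rational $\alpha$ this follows from (6) and $\theta=0$. For irrational $\alpha$, Lemma 4.3 and (6) show that every $m^1_{il}$ vanishes.

For $2\le k<2q$, expand $S_k$ in $\theta$. The constant term vanishes by (6), so

$$S_k=-\theta\int_0^T\Big(\sum_{i,l}l\,m^k_{il}(t)\Big)\big(\Phi^{(K)}\Phi^{(K-k+1)}\big)(t/h)\,dt+O(\theta^2).$$

In particular, $S_k=O(|\theta|)$. For $k=2$ the periodic factor is the derivative of $\frac12(\Phi^{(K-1)})^2$. The other factor has bounded variation, so the integral is $O(h)$. For $q\ge2$ we conclude from (7) that

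$$\sum_{k<2q}h^kS_k=O(h^2\theta^2+h^3|\theta|)=o(h^{2q}).$$

For $q=1$ this sum is zero.

Finally, periodic averaging and $\theta\to0$ give

$$S_{2q}\to\int_0^T\rho\kappa_{2q}\,dt\int_0^1\Phi^{(2q+1)}\Phi'\,dt
=(-1)^q\int_0^T\rho\kappa_{2q}\,dt\int_0^1\big(\Phi^{(q+1)}\big)^2dt .$$

The last integral is positive. Dividing (8) by $h^{2q}$ proves (5). □

**Remark:** If every coefficient $m^k_{il}$ with $k<2q$ vanishes separately, the proof needs only $\theta\to0$ and works for all delays. Arithmetic enters when the lower order terms vanish through cancellation between different instants.

## 5 Sharpness of the arithmetic assumption

**Theorem 5.1 (Failure of the Legendre–Clebsch conditions.)** *Let $q\ge2$.*

*(i) If $M_{q-1}(\alpha)>0$, there is a linear-quadratic problem (P) with free terminal state whose unique global minimizer is $\hat u=0$ and violates $(\mathrm{LC}_q)$. The violation occurs for the constant profile $\rho=1$ on $I=[0,T]$.*

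*(ii) The same conclusion holds for some $\alpha$ with $\frac13\le M_{2q-3}(\alpha)\le1$.*

*Proof.* Take two chains of integrators with zero initial functions:

$$\dot x_1=u(t),\qquad \dot{\tilde x}_1=u(t-s),\qquad \dot x_{j+1}=x_j,\qquad \dot{\tilde x}_{j+1}=\tilde x_j\qquad(1\le j\le q).$$

Put $X=x_{q+1}$. Since $\tilde x_j(t)=x_j(t-s)$, the running cost may contain $X,X',\dots,X^{(q)}$ at the four times $t$, $t-r$, $t-s$ and $t-r-s$.

This set of times is symmetric in $r$ and $s$, and the hypothesis of (i) is invariant under $\alpha\mapsto1/\alpha$. We may therefore assume $s<r$. Otherwise the two letters are interchanged in the cost below. In both parts $\alpha$ is irrational.

*1. The cost functional.* Let $T=2r$ and $\delta=(r-s)/2$. Choose

$$\chi\in C_c^\infty(0,r+\delta),\qquad\tilde\chi\in C_c^\infty(s+\delta,2r),\qquad \sum_k\chi(t+kr)=\sum_k\tilde\chi(t+kr)=1 .$$

This is possible because both intervals are longer than $r$. Define the $r$-periodic function

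$$Y(t)=\sum_{k\in\mathbb Z}(\chi X)(t+kr).$$

For $\delta<t<2r$, only the terms $k=0$ and $k=-1$ occur. Consequently, for constants $\beta\ge0$ and $c>0$,

$$J=\int_0^T\Big\{\tilde\chi(t)\Big[\big(Y^{(q)}(t)-Y^{(q)}(t-s)\big)^2+\beta\,Y^{(q-1)}(t)Y^{(q)}(t-s)-c\,Y'(t)^2\Big]+X(t)^2\Big\}dt$$

is a cost of the form allowed in (P). Its integrand is a quadratic form in the current and delayed states, with smooth coefficients.

The square bracket is $r$-periodic, so integrating it against $\tilde\chi$ gives its integral over one period. Let $Y_n$ be the Fourier coefficients of $Y$. Put $\omega_n=2\pi n/r$, and let $\theta_n\in(-\frac12,\frac12)$ be congruent to $n\alpha$ modulo $1$. Parseval's identity gives

$$J=2r\sum_{n\ge1}\omega_n^2(\Lambda_n-c)|Y_n|^2+\int_0^TX^2dt,\qquad
\Lambda_n=4\omega_n^{2q-2}\sin^2\pi\theta_n+\beta\omega_n^{2q-3}\sin2\pi\theta_n. \tag{9}$$

If $\inf_n\Lambda_n>0$, we take $c$ equal to this infimum. Then $J\ge\int X^2dt$, and $\hat u=0$ is the unique global minimizer.

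*2. Positivity.* In case (i) take $\beta=0$. Then $\Lambda_n\ge16\omega_n^{2q-2}\theta_n^2$, which is bounded away from zero.

In case (ii) define $\alpha=[0;a_1,a_2,\dots]$, with convergents $m_j/n_j$, by

$$a_{j+1}=n_j^{2q-4}\quad(j\text{ even}),\qquad a_{j+1}=1\quad(j\text{ odd}).$$

We use two facts about continued fractions [10, Chapter X]. First,

$$\frac1{3a_{j+1}n_j}<(-1)^j(n_j\alpha-m_j)<\frac1{a_{j+1}n_j}.$$

Second, $|n\alpha-m|<1/(2n)$ implies that $(n,m)$ is a multiple of some $(n_j,m_j)$. Together they show that $\frac13\le M_{2q-3}(\alpha)\le1$, and that for every $n\ge1$,

$$\theta_n\ge\frac{1}{3n^{2q-3}}\qquad\text{or}\qquad\theta_n\le-\frac1{3n}.$$

Take $\beta=1/r$. There are three cases.

- If $\theta_n<0$, then $\beta|\sin2\pi\theta_n|\le3\omega_n\theta_n^2$, so $\Lambda_n\ge13\omega_n^{2q-2}\theta_n^2$.
- If $0<\theta_n\le\frac14$, then $\Lambda_n\ge4\beta\omega_n^{2q-3}\theta_n$.
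- If $\theta_n>\frac14$, then $\Lambda_n\ge2\omega_n^{2q-2}$.

All three lower bounds stay away from zero.

*3. The switching function.* The problem is linear-quadratic, so (1) consists of the state and adjoint equations themselves. The adjoint equations of the first chain are

$$-\dot\lambda_j=\lambda_{j+1}+F_j,\qquad\lambda_{q+2}=0,\qquad F_j(t)=L_{x_j}(t)+L_{y_j}(t+r),$$

where terms with argument beyond $T$ are omitted. The second chain is analogous, and $\sigma(t)=\lambda_1(t)+\tilde\lambda_1(t+s)$. Differentiation eliminates the adjoints:

$$\Big(-\frac d{dt}\Big)^{q+1}\sigma=\sum_{j=1}^{q+1}\Big(-\frac d{dt}\Big)^{q+1-j}\big(F_j(t)+\tilde F_j(t+s)\big).$$

The right side is the Euler–Lagrange expression of $J$ with respect to $X$. We compute it from the integral over one period. With $Y_\pm(t)=Y(t\pm s)$, the result is

$$\Big(-\frac d{dt}\Big)^{q+1}\sigma=2X+2c\chi Y''+(-1)^q\chi\Big[2(2Y-Y_+-Y_-)^{(2q)}+\beta(Y_+-Y_-)^{(2q-1)}\Big]. \tag{10}$$

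Both forms of the Euler–Lagrange expression are finite sums of shift operators applied to derivatives of $X$. They agree on all test functions $X$, so their coefficients agree.

*4. The coefficients $\kappa_k$.* Consider formal Laurent series in $z^{-1}$ with piecewise smooth coefficients, and put $D=z+d/dt$. The operator $D$ is invertible on these series. It obeys the same product rule as $d/dt$, namely $D(\mathcal Mv)=\mathcal M'v+\mathcal MDv$.

By (4), the series $Z=\sum_kz^{-k}b_k$ satisfies

$$DZ=\mathcal AZ+\mathcal B\rho,\qquad \mathcal CZ=\sum_kz^{-k}\kappa_k .$$

The relation $\tilde x_j(t)=x_j(t-s)$ persists because $D$ is injective. Hence the elimination in step 3 applies to this series, with $D$ in place of $d/dt$.

For $\rho=1$ we get $X=z^{-q-1}$ on $(0,T)$. The partition of unity gives $Y=Y_+=Y_-=z^{-q-1}$. Equation (10) becomes

$$(-D)^{q+1}\sum_kz^{-k}\kappa_k=2c\chi\,z^{1-q}+2z^{-q-1}.$$

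Comparing coefficients, we find $\kappa_1=\dots=\kappa_{2q-1}=0$ and $(-1)^q\kappa_{2q}=-2c\chi$. Therefore

$$(-1)^q\int_0^T\kappa_{2q}\,dt=-2cr<0. \qquad\square$$

Recall that $\alpha$ is *badly approximable* if $M_1(\alpha)>0$. Every quadratic irrational has this property. A number is rational or *Liouville* exactly when $M_k(\alpha)=0$ for all $k$. Finally, $M_2(\alpha)>0$ for almost every $\alpha$ by the Borel–Cantelli lemma, and for every irrational algebraic $\alpha$ by Roth's theorem [14]. Theorems 4.1 and 5.1 now give the following.

**Corollary 5.2 (Range of validity.)** *In the sense of Definition 3.1:*

*(i) $(\mathrm{LC}_1)$ is necessary for all delays.*

*(ii) $(\mathrm{LC}_2)$ is necessary if and only if $s/r$ is not badly approximable.*

*(iii) For almost every ratio, and for every irrational algebraic ratio, none of the conditions $(\mathrm{LC}_q)$ with $q\ge3$ is necessary.*

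*(iv) All the conditions $(\mathrm{LC}_q)$ are necessary if and only if $s/r$ is rational or a Liouville number.*

## 6 An extremal that is optimal exactly for rational delay ratios

In this section and the next, $r=1$, $0<s<1$ and $T=5$. All initial functions are zero, the terminal state is free, and $|u|\le1$. The dynamics are

$$\dot\tau_1=1,\quad\dot\tau_2=2\tau_1(t-1),\quad\dot x_1=u(t),\quad\dot{\tilde x}_1=u(t-s),\quad\dot x_{j+1}=x_j\quad(1\le j\le q). \tag{11}$$

Thus $\tilde x_1(t)=x_1(t-s)$. The two clocks only serve to generate the weight

$$a(t):=\tau_2(t-1)=\max(t-2,0)^2 .$$

The costs below are polynomials with integer coefficients in the current and delayed variables. They contain neither $t$ nor $s$ explicitly. For every $s$, the control $u=0$ has cost zero and satisfies the minimum principle with $\lambda=0$ and $\sigma=0$.

**Problem (A).** With $q=1$ in (11), minimize

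$$J(u)=\int_0^5\Big\{a(t)\big[e_1(t)^2+e_2(t)^2+u(t-s)\,x_1(t)^2\big]+x_2(t)^2\Big\}dt,$$

where

$$\begin{aligned}
e_1(t)&=14x_1(t)-13x_1(t-1)-15\tilde x_1(t),\\
e_2(t)&=14\tilde x_1(t-1)-13\tilde x_1(t)-15x_1(t-1).
\end{aligned}$$

**Theorem 6.1 (Optimality is equivalent to rationality.)** *Let $0<s<1$. If $s$ is rational, there is $c_s>0$ such that*

$$J(u)\ge c_s\int_0^5a\,x_1^2\,dt+\int_0^5x_2^2\,dt\qquad\text{for }\|u\|_\infty\le c_s .$$

*In particular, $u=0$ is a strict local minimum of (A). If $s$ is irrational, $u=0$ is not locally optimal.*

*Proof.* Consider the complex numbers of modulus one

$$\zeta_1=\frac{5+12i}{13}=\frac{3+2i}{3-2i},\qquad\zeta_2=\frac{3-4i}5=\frac{2-i}{2+i}.$$

They satisfy $13\zeta_1+15\zeta_2=14$. The four Gaussian primes $3\pm2i$ and $2\pm i$ are pairwise nonassociate. Hence

$$\zeta_1^m\ne\zeta_2^n\qquad\text{for all integers }m,n\ge1. \tag{12}$$

Regard $e_1,e_2$ as linear forms in $(x_1(t),x_1(t-1),x_1(t-s),x_1(t-1-s))$. They are independent, and both annihilate $(1,\zeta_1,\zeta_2,\zeta_1\zeta_2)$. Their common real kernel is therefore

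$$\big\{\operatorname{Re}\big(A\,(1,\zeta_1,\zeta_2,\zeta_1\zeta_2)\big):A\in\mathbb C\big\}. \tag{13}$$

*1. Rational $s$.* Let $s=m/n$ and $e=(e_1^2+e_2^2)^{1/2}$. Define $A(t)\in\mathbb C$ by

$$\operatorname{Re}A(t)=x_1(t),\qquad\operatorname{Re}\big(\zeta_1A(t)\big)=x_1(t-1).$$

By (13), the values $x_1(t-s)$ and $x_1(t-1-s)$ differ from $\operatorname{Re}(\zeta_2A(t))$ and $\operatorname{Re}(\zeta_1\zeta_2A(t))$ by at most $Ce(t)$.

For $j=1,2$, any $B\in\mathbb C$ satisfies $|B|\le C(|\operatorname{Re}B|+|\operatorname{Re}(\zeta_jB)|)$. Using this first with $j=1$ and then with $j=2$, we obtain

$$|A(t-s)-\zeta_2A(t)|\le Ce(t),\qquad|A(t-1)-\zeta_1A(t)|\le C\big(e(t)+e(t-1)\big). \tag{14}$$

We now use the rotation familiar from the periodicity theorem of Fine and Wilf [5]. On $[3,4+s)$, put $R(t)=t+s$ for $t<4$ and $R(t)=t-1$ for $t\ge4$. This is rotation by $s$ modulo $1+s$, and it preserves Lebesgue measure. Each orbit closes after $m+n$ steps, of which $n$ add $s$ and $m$ subtract $1$. Applying (14) around an orbit gives

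$$|1-\zeta_1^m\zeta_2^{-n}|\,|A(t)|\le C\sum_{j=0}^{m+n-1}e(R^jt).$$

The first factor is nonzero by (12). Since $a\ge1$ on $[3,5]$, it follows that $\int_3^4|A|^2dt\le C_s\int a\,e^2dt$.

The second inequality in (14) extends this estimate, with weight $a$, to $[2,3]$ and $[4,5]$. Here we use that $a\le9$ everywhere and $a\ge1$ on $[3,4]$. As $|x_1|\le|A|$, we get

$$\int_0^5a\,x_1^2\,dt\le C_s'\int_0^5a\,e^2\,dt .$$

The cubic term in $J$ is bounded in absolute value by $\|u\|_\infty\int a\,x_1^2dt$. The assertion follows with $c_s=1/(2C_s')$.

*2. Irrational $s$.* By Kronecker's theorem there is a sequence $\omega\to\infty$ with $\exp(-i\omega)\to\zeta_1$ and $\exp(-i\omega s)\to\zeta_2$. On $[0,5]$ take

$$u(t)=\varepsilon\cos\omega t+\delta\cos2\omega t,\qquad\text{so that}\qquad\omega x_1(t)=\varepsilon\sin\omega t+\tfrac\delta2\sin2\omega t .$$

For $t\ge2$, all four arguments of $x_1$ are positive. The first harmonic contributes $o(1)$ to $\omega e_1$ and $\omega e_2$, by (13). The second contributes at most $21|\delta|$ to each. Also $x_2=O(\omega^{-2})$.

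The mean value of $\omega^2u(t-s)x_1(t)^2$ over a period is

$$\frac{\varepsilon^2\delta}4(\cos\omega s-\cos2\omega s)\ \longrightarrow\ \frac{\varepsilon^2\delta}4\Big(\frac35+\frac7{25}\Big)=\frac{11}{50}\varepsilon^2\delta .$$

Consequently,

$$\limsup\omega^2J(u)\le\Big(882\,\delta^2+\frac{11}{50}\varepsilon^2\delta\Big)\int_0^5a\,dt .$$

The right side is negative for $\delta=-10^{-4}\varepsilon^2$. Since $\varepsilon>0$ is arbitrary, every neighborhood of zero contains a control of negative cost. □

## 7 Extremals that are optimal only for irrational delay ratios

**Problem $(\mathrm B_q)$.** With $q\ge2$ in (11), minimize

$$J(u)=\int_0^5\Big\{a(t)\Big[\big(x_1(t)-x_1(t-1)\big)^2+\big(x_1(t)-\tilde x_1(t)\big)^2+u(t)\,x_q(t)^2\Big]+x_{q+1}(t)^2\Big\}dt .$$

**Theorem 7.1 (Optimality is equivalent to a Diophantine condition.)** *Let $0<s<1$ and $\gamma=\inf_{n\ge1}n^{q-1}\|ns\|$. The control $u=0$ is locally optimal for $(\mathrm B_q)$ if and only if $\gamma>0$. In that case $J(u)>0$ for $0<\|u\|_\infty\le c_q\gamma^2$, where $c_q>0$ depends only on $q$.*

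*Proof.* All constants $C$ in this proof depend only on $q$.

*1. The case $\gamma>0$.* The quadratic part of $J$ is at least

$$E=\int_3^5\Big[\big(x_1(t)-x_1(t-1)\big)^2+\big(x_1(t)-x_1(t-s)\big)^2\Big]dt+\int_0^5x_{q+1}^2\,dt .$$

Let $F$ be the $1$-periodic function that equals $x_1$ on $[3,4)$. Then

$$\|x_1-F\|_{L^2(2,5)}\le\sqrt E,\qquad\|F-F(\cdot-s)\|_{L^2(3,4)}\le3\sqrt E .$$

Its Fourier coefficients therefore satisfy $16\sum_n\|ns\|^2|F_n|^2\le9E$. By the definition of $\gamma$, the periodic function

$$U(t)=\sum_{n\ne0}(2\pi in)^{1-q}F_n\exp(2\pi int)$$

has $L^2(2,5)$ norm at most $C\sqrt E/\gamma$.

On $(2,5)$ we have $(x_q-U)^{(q-1)}=(x_1-F)+F_0$. Integrating $q-1$ times and using $\gamma\le1$, we can write $x_q=V+p$. Here $\|V\|_{L^2(2,5)}\le C\sqrt E/\gamma$, and $p$ is a polynomial of degree at most $q-1$.

The function $x_{q+1}(t)-\int_2^tV$ is a polynomial of degree at most $q$ with derivative $p$. Its $L^2(2,5)$ norm is at most $C\sqrt E/\gamma$. Differentiation is bounded on this finite-dimensional space, so $p$ obeys a bound of the same form. Hence

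$$\int_2^5x_q^2\,dt\le CE/\gamma^2,\qquad J(u)\ge\big(1-9C\|u\|_\infty/\gamma^2\big)E .$$

Since $E>0$ for $u\ne0$, this proves the last assertion of the theorem.

*2. The case $\gamma=0$.* There is a sequence $n\to\infty$ with $n^{q-1}\|ns\|\to0$. Put $\omega=2\pi n$ and

$$\phi(t)=-\cos t-\cos(2t-q\pi/2).$$

The mean value of $\phi^{(q)}\phi^2$ is $-\mu$, where $\mu=2^{q-2}+(-1)^q/2>0$.

Let $\Phi$ be a periodic primitive of $\phi$. Let $\chi$ be smooth, zero near $0$, and equal to $1$ on $[1,5]$. Define a trajectory by

$$x_{q+1}(t)=\varepsilon\,\omega^{-q-1}\chi(t)\Phi(\omega t),\qquad u=x_{q+1}^{(q+1)} .$$

Then $\|u\|_\infty\le C\varepsilon$, uniformly in $n$. On $[2,5]$ we have

$$x_1(t)=x_1(t-1),\qquad|x_1(t)-x_1(t-s)|\le C\varepsilon\|ns\|/\omega=o(\omega^{-q}),$$

and $u\,x_q^2=\varepsilon^3\omega^{-2q}(\phi^{(q)}\phi^2)(\omega t)$. It follows that

$$\omega^{2q}J(u)\to-\varepsilon^3\mu\int_0^5a\,dt<0 .$$

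As $\varepsilon>0$ is arbitrary, zero is not locally optimal. □

In $(\mathrm B_2)$, the zero control is thus locally optimal exactly for badly approximable $s$, such as $s=\sqrt2-1$. In $(\mathrm B_3)$ it is locally optimal for almost every $s$ and for no rational $s$.

There is also a global statement. Replace the control bound in $(\mathrm B_3)$ by $|u|\le\varepsilon$. The set of $s$ with $\gamma<\gamma_0$ has measure at most $2\gamma_0\sum n^{-2}$. So zero is the unique global minimizer for all $s$ outside a set of measure $O(\sqrt\varepsilon)$. That exceptional set contains every ratio allowed by the rationality assumption.

**Remark:** No problem with dynamics (11), polynomial cost and free terminal state can have zero locally optimal exactly for irrational $s$. For fixed $u$, the cost is continuous in $s$. Hence, for each $k$, the delays for which zero is optimal on $\|u\|_\infty\le1/k$ form a closed subset of $(0,1)$. By Baire's theorem, the irrationals are not a countable union of closed sets.

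## 8 Conclusion

For singular arcs, the rationality assumption cannot simply be dropped. In the smooth single-input class considered here, the full set of Legendre–Clebsch conditions extends from rational ratios to the Liouville numbers and to no other ratio. The condition of order two extends to all ratios except the badly approximable ones. Problems (A) and $(\mathrm B_q)$ show that local optimality at all nearby rational ratios is neither sufficient nor necessary for local optimality at an irrational ratio, even with polynomial data.

These results do not affect the first order minimum principle of [7]. The examples rely on cancellation in the leading part of the second variation, and we make no claim about generic problems. For a single order $q\ge3$, we have found the best exponent in Theorem 4.1, but have not classified every ratio with $M_{q-1}(\alpha)=0<M_{2q-3}(\alpha)$. The proof of Theorem 5.1(ii) suggests that one-sided approximation matters in that range. Extremals with active mixed control–state constraints also remain to be treated.
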